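# Many Classes, Noisy Labels and Irrelevant Predictors Reverse the Balance of Splitting Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every division of a node is allowed, the entropy and twoing criteria choose balanced splits and the gini criterion isolates one class. Do trees grown from a sample behave the same way? Take $n$ cases in $J$ classes, a nominal predictor equal to the true class, and $d\ge1$ independent irrelevant continuous predictors. Replace a fixed fraction of the labels uniformly at random. Suppose that $J/\log n\to\infty$, and that $d$ and the reciprocals of the class probabilities are $n^{o(1)}$. We prove that the fully grown entropy and twoing trees have height $n^{1-o(1)}$, and find the leading constants. The gini tree has height at most $n^{1-c}$ for some $c>0$, and height $n^{o(1)}$ if $d/\log n\to\infty$. In a related example, gini finds the Bayes rule with four leaves, while every pruning of the other two trees to depth $o(n/J)$ is asymptotically no better than a constant rule.

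**Keywords:** Trees, Splitting criteria, Depth, Label noise, End-cut preference

## 1. Introduction

Classification trees are commonly grown with the gini, entropy or twoing criterion (Breiman et al., 1984). Breiman (1996) compared the three by maximizing each over all conceivable splits. Gini separates the largest class from the rest, while entropy and twoing divide the classes into two groups of nearly equal size. He concluded that with many classes it is gini that risks unbalanced splits.

Sampling noise has preferences of its own. A split on an irrelevant predictor tends to fall near an end of its range (Breiman et al., 1984, Theorem 11.1; Ishwaran, 2015). Cattaneo, Klusowski and Tian (2022), Cattaneo, Klusowski and Yu (2025), and Xu, Cai and Tan (2026) quantify this end-cut preference for squared-error splits and study its effect on accuracy. White and Liu (1994), Martin (1997), and Dobra and Gehrke (2001) study the bias of criteria at a single node. Ghosh, Manwani and Sastry (2017) study large-sample splits under label noise. These works do not determine the height of a fully grown tree. The difficulty is that each node has been selected using the same labels that decide its split.

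To fix notation, let a split divide a node $t$ of $m$ cases in proportions $P_L,P_R$. Let the class proportions in the parent and children be $\mathbf p(t),\mathbf p_L,\mathbf p_R$. An impurity function $\phi$ gives the split the *score*

$$\Delta=m\,[\phi(\mathbf p(t))-P_L\phi(\mathbf p_L)-P_R\phi(\mathbf p_R)].$$

The entropy score $\Delta_E$ uses $\phi=-\sum p_j\log p_j$, and the gini score $\Delta_G$ uses $\phi=1-\sum p_j^2$. The twoing score is

$$\Delta_T=\tfrac14\,mP_LP_R\Big(\sum_j|p_{j,L}-p_{j,R}|\Big)^2.$$

Every impure node is divided by its highest-scoring univariate split. Ties are broken by a fixed ordering of the pairs (predictor, left child). The *height* of the tree is the largest number of splits on a path.

Our main example stays close to Breiman's setting. The true class is available as a nominal predictor, so every grouping of the true classes is a legal split. We add $d\ge1$ independent irrelevant continuous predictors and randomize a fixed fraction $\varepsilon\in(0,1)$ of the labels. For equally likely classes, with $J/\log n\to\infty$ and $J,d=n^{o(1)}$, the heights are as follows.

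| Criterion | Height |
|---|---|
| entropy | $(1+o(1))\,\varepsilon n/(\lambda_EJ^2)$, where $\lambda_E\approx1.338$ |
| twoing | $(2+o(1))\,\varepsilon n/J^2$ |
| gini | at most $n^{1-c}$, and $n^{o(1)}$ if $d/\log n\to\infty$ |

Thus the two balancing criteria grow long chains, and gini grows much the shallowest tree.

Section 2 determines the size of every entropy and twoing split in the large nodes of a tree grown on noise. Section 3 bounds the height of the gini tree. Section 4 derives the table and shows that the effect can cost accuracy. Section 5 discusses the results. The longer calculations are in the Appendix.

Throughout, $n\to\infty$, and $J,d\le n$ and the class probabilities may depend on $n$. "With high probability" means with probability $1-O(1/n)$, for each fixed tolerance in any $o(\cdot)$ term. The letters $c,C$ denote positive constants, $\|\cdot\|$ is the Euclidean norm, and $\Lambda=d\log n$.

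## 2. Entropy and Twoing Cut Off Slices of Fixed Size

In the *null model* the $n$ cases are independent. The predictors $X^1,\dots,X^d$ are independent and continuous, and we may take them to be uniform on $[0,1]$. The label $Y$ is independent of them, with class probabilities $\mathbf p$.

For $N$ Poisson with mean $\lambda$, put

$$h(\lambda)=E\,[N\log(N/\lambda)],\qquad g(\lambda)=E|N-\lambda|/\sqrt\lambda .$$

The function $h$ gives the null mean of the likelihood ratio statistic in sparse tables. It is known to overshoot its chi-square limit $1/2$ (Williams, 1976; Koehler and Larntz, 1980).

**LEMMA 1** *The functions $h,g$ extend continuously to $[0,\infty]$, with $h(0)=g(0)=0$, $h(\infty)=1/2$ and $g(\infty)=\sqrt{2/\pi}$. Also $h(\lambda)>1/2$ for all large finite $\lambda$. The function $h$ has a unique maximizer $\lambda_E\in(0,\infty)$, and $g$ has the unique maximizer $\lambda_T=1/2$.*

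The proof is in the Appendix. Numerically, $\lambda_E\approx1.338$ and $h(\lambda_E)\approx0.580$.

**THEOREM 1** *In the null model, fix $\varepsilon\in(0,1]$. Suppose that $p_j\ge\varepsilon/J$ for all $j$, that $J/\log n\to\infty$, and that $m_0/(J\Lambda)\to\infty$. With high probability the following hold simultaneously at all nodes with at least $m_0$ cases.*

*(a) In the entropy tree the smaller child has between $cJ$ and $CJ$ cases, where $c,C$ depend only on $\varepsilon$.*

*(b) If $p_j=\varepsilon/J$ for all but $o(J)$ classes, the smaller child has $(\lambda_E+o(1))J/\varepsilon$ cases in the entropy tree, and $(\lambda_T+o(1))J/\varepsilon$ cases in the twoing tree.*

We need three more lemmas. A *grid box* is a product of intervals $(x,y]\subset[0,1]$ whose endpoints are multiples of $n^{-4}$. There are at most $n^{8d}$ grid boxes. With high probability no two cases share a grid cell in any coordinate. We can then place all thresholds on the grid, so that every node is a grid box.

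Write $v(B)$ for the volume of a box and $|B|$ for its number of cases. Put

$$\xi_i=\mathbf e_{Y_i}-\mathbf p,\qquad S(A)=\sum_{i\in A}\xi_i,$$

where $\mathbf e_j$ is the $j$th unit vector.

**LEMMA 2** *With high probability, for every grid box $B$, every class $j$, and every set $A$ that is a grid box or a difference of two grid boxes,*

1. $\big||B|-nv(B)\big|\le C(\sqrt{nv(B)\Lambda}+\Lambda)$;
2. $|S(B)_j|\le C(\sqrt{|B|p_j\Lambda}+\Lambda)$;
3. $\|S(A)\|^2\le C\Lambda|A|$.

**Proof:** Use Bernstein's inequality for 1 and 2. For 3 use the bounded differences inequality and $E\|S(A)\|\le\sqrt{|A|}$. In 2 and 3 condition on the predictors first. Then take a union bound. ■

The next lemma concerns a single random split. Its proof is in the Appendix.

**LEMMA 3** *For each $\delta>0$ there are $M,c>0$ with the following property. Let a set of $m$ cases have class counts $m_j\ge M$. Split off a uniformly random subset of size $\ell$, where $1\le\ell\le m/2$, and put $f=\ell/m$. Except with probability $4(m+1)e^{-cJ}$,*

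$$\Big|\Delta_E-\sum_jh(fm_j)\Big|\le\delta J,\qquad\Big|2\sqrt{\Delta_T}-\sum_j\sqrt{m_j/m}\;g(fm_j)\Big|\le\delta\sqrt J.\tag{2.1}$$

The last lemma shows that the whole history of the tree costs only a polynomial factor in probability.

**LEMMA 4** *Condition on the labels and on any further predictors, these being jointly independent of $X^1,\dots,X^d$. For each set of cases, declare at most a fraction $\beta$ of its orderings bad. Under any of the three criteria, the probability that some $X^k$ puts some node in a bad order is at most $2dn^3\beta$.*

**Proof:** Fix $k$ and ranks $a\le b$. Let $W$ be the set of cases whose ranks on $X^k$ lie in $[a,b]$. Grow a restricted tree in which the cases of $W$ are treated as tied on $X^k$. Given $W$, this tree is independent of the order of $X^k$ within $W$, which is uniform. It has fewer than $2n$ nodes. So the probability that $X^k$ badly orders one of its nodes contained in $W$ is at most $2n\beta$.

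Now let $t$ be a node of the actual tree, and let $a,b$ be its smallest and largest ranks on $X^k$. A split on $X^k$ above $t$ leaves $t$ on one side, so its threshold leaves $W$ on one side. Every split above $t$ is therefore available to the restricted tree, which has no new splits. By induction from the root, $t$ is a node of the restricted tree. Sum over $k,a,b$. ■

**Proof of Theorem 1:** Fix $\delta$. Call an ordering of a set bad if all class counts are at least $M$ and, for some $\ell\le m/2$, its first $\ell$ or last $\ell$ cases violate (2.1). By Lemmas 3 and 4, the probability that some node is badly ordered is at most $n^Ce^{-cJ}=O(1/n)$.

By Lemma 2, $m_j=(1+o(1))mp_j\to\infty$ uniformly over the classes and over nodes with $m\ge m_0$. By Lemma 1, $h$ and $g$ are uniformly continuous as functions of $\log\lambda$. Since $\delta$ is arbitrary, every split of every such node satisfies

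$$\Delta_E=\sum_jh(\ell p_j)+o(J),\qquad2\sqrt{\Delta_T}=\sum_j\sqrt{p_j}\,g(\ell p_j)+o(\sqrt J),\tag{2.2}$$

where $\ell$ is the size of the smaller child.

In case (b) the exceptional classes contribute $o(J)$ to the first sum and, by Cauchy–Schwarz, $o(\sqrt J)$ to the second. Hence

$$\Delta_E=J\,[h(\varepsilon\ell/J)+o(1)],\qquad2\sqrt{\Delta_T}=\sqrt{\varepsilon J}\,[g(\varepsilon\ell/J)+o(1)].\tag{2.3}$$

Every size $\ell\le m/2$ is available, so (b) follows from Lemma 1.

For (a), take $\lambda_1$ with $h>1/2$ on $[\lambda_1,\infty)$, and let $\ell=\lceil\lambda_1J/\varepsilon\rceil$. Then every $\ell p_j$ is at least $\lambda_1$. At least half the classes have $p_j\le2/J$, and for these $\ell p_j\le3\lambda_1/\varepsilon$. So the first sum in (2.2) is at least $(1/2+c_1)J$ for some $c_1>0$.

If $\ell\ge CJ$ with $C$ large, every term is at most $1/2+c_1/2$. If $\ell\le cJ$, the numbers $\ell p_j$ have average at most $c$. For small $c$ the sum is then at most $J/4$, by Markov's inequality and $h(0)=0$. Neither range contains the best split. ■

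**Remark.** If $J/\Lambda\to\infty$, Lemma 4 can be bypassed. Given the predictors, boxes cut out at most $n^{2d}$ nonempty sets of cases, and each set has fewer than $dn$ splits. Given its class counts, the labels in such a set are exchangeable. A union bound then gives part 2 of Lemma 2, and (2.2), for all boxes with at least $m_0$ cases. In this range the predictors may have any joint distribution with continuous marginals.

## 3. Gini Trees Are Much Shallower

Put $\sigma=\|\mathbf p\|$, so that $\sigma\ge J^{-1/2}$.

**THEOREM 2** *In the null model, fix $\kappa>0$. Suppose that $\max_jp_j\le1-\kappa$ and $d/\sigma=n^{o(1)}$. With high probability:*

*(a) the gini tree has height at most $n^{1-c}$, where $c>0$ depends only on $\kappa$;*

*(b) if $\sigma d/\log n\to\infty$, it has height $n^{o(1)}$.*

The number of classes may be fixed here. The hypotheses on $\mathbf p$ and $d/\sigma$ are in force for the rest of the section. Put

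$$G=1-\sigma^2=E\|\xi_i\|^2,\qquad Q(A)=\|S(A)\|^2/|A|.$$

A split that cuts a set $R$ of $\ell$ cases from a node $t$ of $m$ cases has score

$$\Delta_G=\frac m{\ell(m-\ell)}\Big\|S(R)-\frac\ell mS(t)\Big\|^2.\tag{3.1}$$

For fixed sets this has mean $G$, whatever $\ell$ is. We shall show that a path cannot contain many thin slices in succession that all score well above $G$. We shall also show that a split scoring well above $G$ is usually available.

Fix $\tau\in(0,1/16]$ and put $\eta=n^{-\tau}$. A *list* is a sequence of $N\le n$ independent copies of $\xi$, each independently *flagged* with a common probability at most $2d\eta^2$. An interval $I$ of the list is *clean* if at most $\eta|I|$ of its terms are flagged. It is *$u$-high* if it is not clean or if $Q(I)\ge G+u\sigma$. A position $0\le x\le N-\sqrt N$ is *$u$-quiet* if

$$Q\big((x,x+r]\big)<G+u\sigma\quad\text{for all integers } r\in[N^{1/4},N^{1/2}].$$

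Quiet positions are analogues of the slow points of Brownian motion (Davis, 1983). The following lemmas hold for all large $n$ and are proved in the Appendix.

**LEMMA 5** *For each $a\in(0,1)$ there are $u,C$, depending only on $a$, such that the following holds with probability at least $1-n^{-12d}$. Every run of adjacent disjoint $u$-high intervals of total length $M$ has at most $C\Lambda M^a$ members.*

**LEMMA 6** *For each $u>0$ there is $c\in(0,1/16]$, depending only on $u$ and $\kappa$, such that the following holds with probability at least $1-n^{-12d}$ when $N\ge\sqrt n$. At most $N^{1-c}$ positions are $u$-quiet, and all intervals of length at least $N^{1/4}$ are clean.*

**LEMMA 7** *Fix $u>0$. If $\sigma d/\log n\to\infty$, then with high probability every node of the gini tree with at least $n^{3\tau}$ cases has a split with score at least $G+u\sigma$.*

**Proof of Theorem 2:** For a grid box $B$, let $B^\circ$ be the box obtained by trimming a fraction $\eta^2$ from both ends of every side. Choose one of the $2d$ faces of $B$, say the lower face for $X^k$. List the cases of $B$ in increasing order of $X^k$. Flag those having some other coordinate outside the corresponding side of $B^\circ$.

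Given $|B|$, this is a list in the above sense. By a union bound, we may assume the conclusions of Lemmas 5 and 6 for all grid boxes and faces to which they apply. We also assume those of Lemma 2.

*Phases.* Follow a path while its nodes have at least $n^{3\tau}$ cases, and divide it into phases. A phase starting at $B$ lasts as long as the box on the path contains $B^\circ$. The first box that does not contain $B^\circ$ starts the next phase. Its volume is at most $(1-\eta^2)v(B)$. All volumes are at least $n^{-4d}$, so the number of phases is at most

$$1+4\Lambda/\eta^2=n^{2\tau+o(1)}.\tag{3.2}$$

Fix a phase starting at $B$, with $N=|B|$, and set aside the split that ends it. Each remaining split moves one face inward. By part 1 of Lemma 2, every node in the phase has at least $N/2$ cases, and each face passes over at most $\eta N/2$ cases of $B$.

Fix a face. Its successive positions cut an initial segment of its list into adjacent nonempty intervals $I_1,\dots,I_T$. We must bound $T$.

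*Scores.* Let $t$ be the node at which $I_r$ is cut. Let $I$ be $I_r$, or any interval of length at most $\sqrt N$ with the same starting point. Moving the face across $I$ cuts off $R=I\cap t$. The opposite face has not reached $I$, so all cases in $I\setminus R$ are flagged.

Suppose $I$ is clean. Then $\ell=|R|\ge(1-\eta)|I|$ and $\ell/m\le\eta$. By part 3 of Lemma 2,

$$\|S(I)\|\le C\sqrt{\Lambda|I|},\qquad\|S(I\setminus R)\|+\frac\ell m\|S(t)\|\le C\sqrt{\eta\Lambda|I|}.$$

Substituting in (3.1) gives

$$\Delta_G=Q(I)+O(\Lambda\sqrt\eta)=Q(I)+o(\sigma).\tag{3.3}$$

*Part (b).* Take $u$ from Lemma 5 with $a=\tau$, and apply Lemma 7 with $u+1$. By (3.3), every $I_r$ is $u$-high. Hence $T\le C\Lambda n^\tau$. Multiply by the $2d$ faces and by (3.2). The splits that end phases, and the fewer than $n^{3\tau}$ splits at the bottom of the path, do not change the order. The height is at most $n^{3\tau+o(1)}$, and $\tau$ is arbitrary.

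*Part (a).* Take $u$ from Lemma 5 with $a=1/2$. Take $c$ from Lemma 6 at level $u+1$, and then put $\tau=c/20$. Stop the path when its node has fewer than $\sqrt n$ cases, which omits fewer than $\sqrt n$ splits.

Suppose $I_r=(x,y]$ is not $u$-high. Its split then scores at most $G+u\sigma+o(\sigma)$, and no split of that node scores more. By (3.3), applied to the competing intervals, $x$ is $(u+1)$-quiet. So at most $n^{1-c}$ of the $I_r$ fail to be $u$-high. The others form at most $n^{1-c}+1$ runs, of total length at most $n$. Lemma 5 and Cauchy–Schwarz give

$$T\le n^{1-c}+C\Lambda\sqrt{(n^{1-c}+1)\,n}=n^{1-c/2+o(1)}.$$

Multiplying by $2d$ and by (3.2) shows that the height is at most $n^{1-c/3}$. ■

## 4. Specific Problems

We first prove the comparison announced in the Introduction. Each case has a true class $Z$, with $P(Z=z)=\pi_z$ for $z=1,\dots,J$. The recorded label $Y$ equals $Z$ with probability $1-\varepsilon$. Otherwise it is drawn uniformly from the $J$ classes.

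The tree may split on any subset of the values of $Z$. It may also split on $d\ge1$ independent continuous predictors, which are independent of $(Z,Y)$. When $\varepsilon=0$, all the optimum splits of Breiman (1996) are available.

**THEOREM 3** *Fix $\varepsilon\in(0,1)$. Suppose that $J/\log n\to\infty$, $d=n^{o(1)}$ and $\min_z\pi_z=n^{-o(1)}$. With probability tending to one, the entropy and twoing trees satisfy*

$$\text{height}\sim\frac{\varepsilon n}{\lambda J}\max_z\pi_z,\qquad\text{mean depth of the cases}\sim\frac{\varepsilon n}{2\lambda J}\sum_z\pi_z^2,$$

*with $\lambda=\lambda_E$ and $\lambda=1/2$ respectively. These quantities are $n^{1-o(1)}$. The gini tree has height at most $n^{1-c}$, where $c>0$ depends only on $\varepsilon$. If also $d/\log n\to\infty$, its height is $n^{o(1)}$.*

**Proof:** Since $\Delta_G=mP_LP_R\|\mathbf p_L-\mathbf p_R\|^2$, comparison of norms and Pinsker's inequality give

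$$\Delta_G/4\le\Delta_T\le\Delta_E/2.\tag{4.1}$$

The hypotheses imply $J=n^{o(1)}$. With high probability every count in the table of $Z$ against $Y$ is $(1+o(1))$ times its mean, and the means are $n^{1-o(1)}$.

Consider a node made up of two or more whole true classes. A split isolating the true class $z$ makes the two proportions of label $z$ differ by $1-\varepsilon+o(1)$. So it has $\Delta_G\ge n^{1-o(1)}$. By Lemmas 3 and 4, every split of the node on a continuous predictor has $\Delta_E=O(J)$. By (4.1), all three criteria split on $Z$. Each tree therefore reaches the nodes $\{Z=z\}$ within $J-1$ levels.

Given the values of $Z$, each of these nodes is a sample from the null model, of size $n_z\sim n\pi_z$. One class has probability $1-\varepsilon+\varepsilon/J$ and the others have probability $\varepsilon/J$. Theorems 1 and 2 can be applied to all these samples at once, since $\sum_z1/n_z\to0$.

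Apply Theorem 1(b) with $m_0=J\Lambda\log n=n^{o(1)}$. The subtree below $\{Z=z\}$ is a chain that sheds $(\lambda+o(1))J/\varepsilon$ cases at each step, until fewer than $m_0$ remain. Its side branches and its final part have height less than $m_0$. So its height is asymptotic to $\varepsilon n_z/(\lambda J)$, and its mean depth to half of that. This gives both formulas.

For gini, apply Theorem 2 with $\kappa=\varepsilon/2$, noting that $\sigma\ge1-\varepsilon$. ■

In Theorem 3 the chains lie below the useful splits, and pruning can remove them. They can also displace the useful splits.

Let $V_1,V_2$ be independent predictors with values $\pm1$, where $EV_1=0$ and $EV_2=\mu>0$. The true class is 1 if $V_1V_2=1$, and 2 otherwise. As before, the label is replaced with probability $\varepsilon$ by a uniform draw from $J$ classes, and there are $d\ge1$ independent irrelevant continuous predictors. The Bayes error is less than $\varepsilon$. If $\mu\to0$ and $J\to\infty$, the error of the best constant rule tends to $(1+\varepsilon)/2$.

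**THEOREM 4** *Fix $\varepsilon\in(0,1)$. Suppose that $\log n=o(n\mu^2)$, $n\mu^2=o(J)$ and $J\Lambda=o(n)$, and let $D=o(n/J)$. With probability tending to one, the first two levels of the gini tree give the Bayes rule, while every pruning of the entropy or twoing tree to depth at most $D$ has error at least $(1+\varepsilon)/2-o(1)$.*

**Proof:** The probabilities of label 1 given $V_1=1$ and $V_1=-1$ differ by $(1-\varepsilon)\mu$. So at the root the split on $V_1$ has $\Delta_G\ge cn\mu^2$ with probability tending to one.

Each of the other predictors is independent of $Y$. Their splits have $\Delta_G\le Q(t_L)+Q(t_R)=O(\log n)$, by the bounded differences inequality and a union bound. Thus gini splits on $V_1$. In each child $V_2$ scores at least $cn$, while the continuous predictors still score $O(\log n)$. So gini splits on $V_2$, and the plurality label in each of the four nodes is the true class.

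For entropy or twoing, choose $m_0=o(n)$ with $m_0/(J\Lambda)\to\infty$. First grow a tree on the continuous predictors $X$ alone. Theorem 1(b) and (2.3) apply to it. Condition on values of $(X,Y)$ for which these and Lemma 2 hold.

The predictor $V_2$ is independent of $(X,Y)$, and $\mu\to0$. In a node of $m\ge m_0$ cases, its split has at least $m/3$ cases on each side, except with probability $2e^{-cm}$. Given its size, the split is uniformly random. By Lemma 3 its score is, to any fixed tolerance, that given by (2.3) with $h(\infty)$ or $g(\infty)$. These values are below the maxima of $h$ and $g$. So, except with probability $e^{-cJ}$, $V_2$ loses at all nodes with $m\ge m_0$.

The same bound would hold for $V_1$ if it were independent of $(X,Y)$. The relative entropy of the actual sample law of $(X,Y,V_1)$ from that product law is $nI(V_1;Y)\le n\mu^2$, where $I$ is mutual information. By the data processing inequality, an event with product probability at most $e^{-cJ}$ has actual probability at most $(n\mu^2+\log2)/(cJ)=o(1)$.

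So the tree grown on all the predictors begins with the same chain. Any pruning to depth at most $D$ has a leaf with $n-o(n)$ cases that is defined by the continuous predictors alone. By Lemma 2 its volume is $1-o(1)$. The rule is therefore constant outside a set of probability $o(1)$. ■

## 5. Discussion and Conclusions

Breiman's analysis describes the top of the tree in Theorem 3, where informative splits score far above the noise. Elsewhere the choice is governed by the mean score of an uninformative split. For entropy and twoing this mean peaks at a slice of order $J$ cases. The peak has height of order $J$, which outweighs the random variation once $J/\log n$ is large. For gini the mean does not depend on the size of the split, as Dobra and Gehrke (2001) observed. This property characterizes it.

**PROPOSITION** *Let $\phi$ be continuous and symmetric in the classes. Suppose that, for every $\mathbf p$ and $m$, the mean score of a fixed split of $m$ independent labels with law $\mathbf p$ does not depend on the sizes of the children. Then $\phi$ is an affine function of the gini impurity.*

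**Proof:** Let $F_r=rE\phi(\hat{\mathbf p}_r)$, where $\hat{\mathbf p}_r$ gives the class proportions among $r$ labels. The hypothesis gives $F_1+F_{r+1}=F_2+F_r$. Hence $\phi(\mathbf p)=\lim F_r/r=F_2-F_1$. This is a symmetric polynomial of degree at most two, so on the simplex it is an affine function of $\sum p_j^2$. ■

Depth determines computing cost. The usual algorithm scans every case in every node, so the number of cases it scans per predictor is $n$ times the mean depth. In the setting of Theorem 3, with $d/\log n\to\infty$, this is $n^{2-o(1)}$ for entropy and twoing and $n^{1+o(1)}$ for gini.

Breiman suggested looking ahead among the $N$ best entropy or twoing splits. Under the hypotheses of Theorem 1(b), with $J/\Lambda\to\infty$ and $N=o(J)$, this does not remove the chains. By the Remark in Section 2, (2.3) then holds in every large box, so all $N$ candidates are slices of the same asymptotic size.

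The results are asymptotic. The entropy peak is about $0.08J$, against fluctuations of order $\sqrt J$, so the effect should not be expected with a few dozen classes. Theorem 4 concerns one family of problems and does not show that gini is more accurate in general. Finally, for fixed $d$ we have proved only the bound $n^{1-c}$ for gini. Whether its height is $n^{o(1)}$ in that case is left open.

## Appendix

**Proof of Lemma 1:** Put $\psi(\lambda)=h(\lambda)/\lambda=E\log(N+1)-\log\lambda$. Jensen's inequality gives $0\le\psi\le\log(1+1/\lambda)$, so $\psi(\infty)=0$. Also

$$\psi'(\lambda)=E\log\frac{N+2}{N+1}-\frac1\lambda,\qquad\log\frac{k+2}{k+1}=\int_0^1\frac{y(1-y)^k}{-\log(1-y)}\,dy.$$

Use $E(1-y)^N=e^{-\lambda y}$ and integrate $\psi'$ from $\lambda$ to $\infty$. This gives

$$h(\lambda)=\int_0^\infty w(y)\,\lambda e^{-\lambda y}\,dy,\qquad w(y)=\begin{cases}1/y+1/\log(1-y),&y<1,\\1/y,&y\ge1.\end{cases}\tag{A.1}$$

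On $(0,1)$, $w'>0$ is equivalent to $\sqrt{1-y}\,|\log(1-y)|<y$. This is the inequality between the geometric and logarithmic means. So $w$ rises from $1/2$ to $1$ and then falls to $0$. Near zero, $w(y)=1/2+y/12+O(y^2)$. Hence $h(0)=0$ and

$$h(\lambda)=\frac12+\frac1{12\lambda}+O(\lambda^{-2}).$$

Thus $h$ attains a maximum $h^*\in(1/2,1)$ in $(0,\infty)$.

By Descartes' rule of signs for Laplace transforms, a transform has no more real zeros in its open interval of convergence, counted with multiplicity, than the original function has sign changes (Pólya and Szegő, 1976, Part V). Now $(h-h^*)/\lambda$ is the transform of $w-h^*$, which changes sign twice. Each maximizer is a zero of multiplicity at least two, so there is only one.

For $k\le\lambda\le k+1$, the formula for the Poisson mean deviation gives $g(\lambda)=2e^{-\lambda}\lambda^{k+1/2}/k!$. The maximum $g_k$ on this interval is attained only at $k+1/2$. By concavity of the logarithm,

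$$\log\frac{g_{k+1}}{g_k}=\int_{k+1/2}^{k+3/2}\log x\,dx-\log(k+1)<0.$$

So the unique maximum is $g(1/2)=\sqrt{2/e}$. The value at infinity follows from the central limit theorem. ■

**Proof of Lemma 3:** The class counts of the subset are distributed as independent variables $N_j\sim\mathrm{Bin}(m_j,f)$, conditioned on $\sum N_j=\ell$. This event has probability at least $1/(m+1)$, because $\ell$ is the mode of the sum. On it,

$$\Delta_E=\sum_jD_j,\qquad2\sqrt{\Delta_T}=\frac V{\sqrt{\ell(1-f)}},$$

where

$$D_j=N_j\log\frac{N_j}{fm_j}+(m_j-N_j)\log\frac{m_j-N_j}{(1-f)m_j},\qquad V=\sum_j|N_j-fm_j|.$$

We work with the independent variables and multiply the failure probabilities by $m+1$.

Chernoff's bound gives $P(D_j>x)\le2e^{-x}$. By Bernstein's inequality, $\sum D_j$ is within $\delta J/2$ of its mean except with probability $2e^{-cJ}$.

Let $N_j'$ be an independent copy of $N_j$. The variable $|N_j-fm_j|-|N_j'-fm_j|$ is symmetric and at most $|N_j-N_j'|$ in absolute value. So for $|s|\le1$,

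$$Ee^{s(V-EV)}\le\prod_jE\cosh\big(s(N_j-N_j')\big)=[1+2f(1-f)(\cosh s-1)]^m\le e^{2\ell s^2}.$$

Hence $P(|V-EV|>x)\le2e^{-x^2/(8\ell)}$ for $x\le4\ell$. Larger deviations are impossible on the conditioning event, where $V$ and $EV$ both lie in $[0,2\ell]$. Take $x=\delta\sqrt{\ell J}/4$.

It remains to find the means. Put $A_j=|N_j-fm_j|/\sqrt{m_jf(1-f)}$. We claim that, as $m_j\to\infty$,

$$ED_j-h(fm_j)\to0,\qquad EA_j-g(fm_j)\to0,\tag{A.2}$$

uniformly in $0<f\le1/2$.

It is enough to consider sequences along which $fm_j\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$, the Poisson limit theorem shows that $D_j$ and $A_j$ converge in law to $N\log(N/\lambda)-N+\lambda$ and $|N-\lambda|/\sqrt\lambda$. If $\lambda=0$, both tend to zero in probability. If $\lambda=\infty$, the central limit theorem and Taylor's formula give the limits $\chi_1^2/2$ and $(\chi_1^2)^{1/2}$. The tail bound for $D_j$ and the identity $EA_j^2=1$ give uniform integrability. This proves (A.2).

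Finally, $EV/\sqrt{\ell(1-f)}=\sum_j\sqrt{m_j/m}\,EA_j$ and $\sum_j\sqrt{m_j/m}\le\sqrt J$. Choose $M$ so that the differences in (A.2) are at most $\delta/2$ in absolute value. ■

**Estimates for the gini criterion.** Let $\Sigma=\mathrm{diag}(\mathbf p)-\mathbf p\mathbf p^{\mathsf T}$ be the covariance of $\xi$. Its diagonal entries are $p_j(1-p_j)$, and $0\preceq\Sigma\preceq\mathrm{diag}(\mathbf p)$. Hence

$$\kappa^2\sigma^2\le\operatorname{tr}\Sigma^2\le\sigma^2.\tag{A.3}$$

For an interval $I$ of length $r$ in a list, put

$$U(I)=\|S(I)\|^2-rG=\sum_i(\|\xi_i\|^2-G)+2\sum_{i<i'}\langle\xi_i,\xi_{i'}\rangle.$$

The terms are centered and uncorrelated. Also $\operatorname{Var}\|\xi\|^2=4\operatorname{Var}(p_Y)\le4\sigma^2$. So

$$EU(I)^2\le4r\sigma^2+2r(r-1)\sigma^2\le4r^2\sigma^2.\tag{A.4}$$

**LEMMA A** *For each $u>0$ there are $c_0,C_0>0$, depending only on $u$ and $\kappa$, with the following property. Let $\sqrt r\,W$ be a sum of $r\ge C_0\sigma^{-6}$ independent centered vectors of norm at most 2. Suppose the covariance $\Gamma$ of $W$ has $\operatorname{tr}\Gamma^2\ge\kappa^2\sigma^2/4$. Then $P(\|W\|^2\ge\operatorname{tr}\Gamma+u\sigma)\ge c_0$.*

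**Proof:** First let $W'$ be centered Gaussian with covariance $\Gamma$. Then $\|W'\|^2-\operatorname{tr}\Gamma=\sum\gamma_i(Z_i^2-1)$, where $\gamma_1\ge\gamma_2\ge\dots\ge0$ and the $Z_i$ are independent standard normal. Put $b=(\sum\gamma_i^2)^{1/2}$ and $u'=2(u+1)/\kappa$, so that $u'b\ge(u+1)\sigma$.

If $\gamma_1\le\rho b$, the Berry–Esseen theorem shows that the sum exceeds $u'b$ with probability at least $P(Z_1>u'/\sqrt2)-C\rho$. Fix $\rho>0$ so that this is positive. If $\gamma_1>\rho b$, the first term exceeds $(u'+2)b$ with probability bounded below. Independently, by Chebyshev's inequality, the other terms sum to at least $-2b$ with probability at least $1/2$. In both cases, for a suitable $c_0$,

$$P\big(\|W'\|^2\ge\operatorname{tr}\Gamma+(u+1)\sigma\big)\ge2c_0.$$

Now use Lindeberg's replacement method. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $F(x)=\chi\big((\|x\|^2-\operatorname{tr}\Gamma)/\sigma-u\big)$. Its derivatives vanish unless $\|x\|^2\le u+5$. So its third derivatives in unit directions are $O(\sigma^{-3})$, in any dimension. Replace the summands one at a time by Gaussians with the same covariances. Taylor's formula gives $|EF(W)-EF(W')|\le C\sigma^{-3}r^{-1/2}$, which is at most $c_0$ if $C_0$ is large. ■

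**Proof of Lemma 5:** Extend the list by further independent terms. Say that an interval has *scale* $i$ if its length lies in $[2^i,2^{i+1})$. Call the window $(b2^i,(b+3)2^i]$ *occupied* if it contains a $u$-high interval of scale $i$.

By Markov's inequality, the window contains an unclean interval of scale $i$ with probability at most $6d\eta=o(1)$. Every interval $(x,y]$ of scale $i$ in the window has $x\le z\le y$ for $z=(b+1)2^i$ or $z=(b+2)2^i$. For fixed $z$, $U((x,y])$ is a martingale as $y$ increases and also as $x$ decreases. Two applications of Doob's inequality, as in Cairoli (1970), together with (A.4), give

$$E\max_{x\le z\le y}U((x,y])^2\le16\cdot4\,(3\cdot2^i)^2\sigma^2,$$

where the maximum is over intervals in the window. Hence a window is occupied with probability at most $\beta=1152/u^2+o(1)$.

Consider a run with $T_j$ members of scale $j$. Choose $i$ to maximize $T_i2^{ai}$, and put $q=T_i$. Then

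$$T_j\le q\,2^{a(i-j)}\quad\text{for all }j.\tag{A.5}$$

So the run has at most $Cq2^{ai}\le CqM^a$ members. It is enough to exclude $q\ge20\Lambda$.

The first terms of the members of scale $i$ lie in distinct blocks $(b_r2^i,(b_r+1)2^i]$, with $b_1<\dots<b_q$. All the corresponding windows are occupied. The gap $b_{r+1}-b_r$ is at most $3$ plus $2^{-i}$ times the total length of the members in between. By subadditivity of $x^{a/2}$ and (A.5),

$$\sum_r(b_{r+1}-b_r)^{a/2}\le3q+\sum_{j<i}T_j2^{j+1-i}+\sum_{j>i}T_j2^{(j+1-i)a/2}\le C_1q.$$

The number of sequences of gaps obeying this bound is at most

$$e^{C_1q}\Big(\sum_{k\ge1}e^{-k^{a/2}}\Big)^{q-1}\le C_2^q,$$

where $C_1,C_2$ depend only on $a$.

The windows with indices $b_1,b_4,b_7,\dots$ are disjoint. So any specified sequence of windows is occupied with probability at most $\beta^{q/3}$. Choose $u$ so that $C_2\beta^{1/3}\le e^{-1}$ for large $n$. Summing over $i$, $b_1$ and $q\ge20\Lambda$ bounds the failure probability by $2n^2e^{-20\Lambda}\le n^{-12d}$. ■

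**Proof of Lemma 6:** By Chernoff's bound, an interval of length $r\ge N^{1/4}$ is unclean with probability at most $2^{-\eta r}$, and $\eta r\ge n^{1/16}$. Since $d=n^{o(1)}$, a union bound over the intervals gives the statement about cleanliness.

Fix a position $x$ and an integer $K\ge2$, to be chosen below. Put $r_i=K^i\lceil N^{1/4}\rceil$. Let $S_i,U_i$ be the values of $S,U$ on $(x,x+r_i]$, and define

$$L_i=\frac{U_i^2}{\sigma^2r_i^2}+\frac{S_i^{\mathsf T}\Sigma S_i}{\sigma^2r_i}.$$

By (A.3) and (A.4), $EL_0\le5$.

Let $S',U'$ be the values on $(x+r_i,x+r_{i+1}]$. Then $U_{i+1}=H+U'$, where $H=U_i+2\langle S_i,S'\rangle$. Write $E_i,P_i$ for conditioning on the list up to $x+r_i$. Direct calculation gives

$$E_iH^2\le4\sigma^2r_{i+1}^2L_i/K,\qquad E_iL_{i+1}\le9L_i/K+9.$$

The new interval has length at least $r_{i+1}/2$. So Lemma A, at level $2(u+1)$, gives $P(U'\ge(u+1)\sigma r_{i+1})\ge c_0$, with $c_0\le1$ independent of $K$. Let $\mathcal E_{i+1}$ be the event $U_{i+1}<u\sigma r_{i+1}$. By Chebyshev's inequality for $H$,

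$$P_i(\mathcal E_{i+1})\le1-c_0+4L_i/K.$$

Take $\rho=c_0/18$ and $K\ge10/\rho$. Then

$$E_i\big[(1+\rho L_{i+1})\mathbf 1_{\mathcal E_{i+1}}\big]\le1-\frac{c_0}2+\frac{(4+9\rho)L_i}K\le\Big(1-\frac{c_0}2\Big)(1+\rho L_i).$$

Iterate while $r_{i+1}\le\sqrt N$. There are at least $(\log N)/(4\log K)-2$ steps. So $x$ is $u$-quiet with probability at most $N^{-2c}$, for some $c\in(0,1/16]$ depending only on $u,\kappa$.

Within a residue class modulo $\lceil\sqrt N\rceil$, the events of being quiet are independent, and there are at most $\sqrt N$ of them. By Hoeffding's inequality at most $2N^{1/2-2c}$ occur, except with probability $\exp(-N^{1/4})$. Sum over the residue classes. ■

**Proof of Lemma 7:** Choose a grid point $\gamma\in[\kappa\sigma/50,\kappa\sigma/40]$. Call values in $(\gamma,1-\gamma)$ *inner* and the others *outer*.

For $A\subset\{1,\dots,d\}$, let $\mathcal T_A$ be the gini tree grown with only outer thresholds allowed on predictors outside $A$. Let $\mathcal F_A$ record the labels, the predictors in $A$, and all outer values of the other predictors together with the cases that have them. Then $\mathcal F_A$ determines $\mathcal T_A$. Given $\mathcal F_A$, the unrecorded values are independent and uniform on $(\gamma,1-\gamma)$.

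Call a node $t$ of $\mathcal T_A$ *regular* if

- it has $m\ge n^{3\tau}$ cases;
- $\|\mathbf p(t)-\mathbf p\|\le\eta\sigma$;
- for each $k\notin A$, at most $\kappa\sigma m/8$ of its cases have an outer value of $X^k$.

Regularity is determined by $\mathcal F_A$.

Assume the conclusions of Lemma 2, and let $t$ be a node of the actual tree with at least $n^{3\tau}$ cases. Let $A$ be the set of $k$ for which the $k$th side of its box does not contain $(\gamma,1-\gamma)$. Every threshold above $t$ on a predictor outside $A$ is outer. So $t$ is a node of $\mathcal T_A$, and Lemma 2 shows that it is regular. Its volume lies between $1/n$ and $(1-\gamma)^{|A|}$. Hence

$$|A|\le(\log n)/\gamma=o(d).\tag{A.6}$$

It therefore suffices to treat the regular nodes of the trees $\mathcal T_A$ with $A$ satisfying (A.6). Fix $A$, condition on $\mathcal F_A$ alone, and fix a regular node $t$ and an index $k\notin A$.

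Put $\zeta_i=\mathbf e_{Y_i}-\mathbf p(t)$. Let $\omega_i=1$ if $X_i^k\le1/2$, and $\omega_i=-1$ otherwise. Since $\sum_{i\in t}\zeta_i=0$, formula (3.1) shows that the split at $1/2$ scores at least

$$\frac1m\Big\|\sum_{i\in t}\omega_i\zeta_i\Big\|^2=\|W_0+W\|^2.$$

Here $W_0$ is the fixed contribution of the outer cases. The vector $W$ is the contribution of the inner cases, whose signs are independent and fair. Both children are nonempty whenever this quantity is positive.

The covariance of $W$ is $\Gamma=m^{-1}\sum_{\text{inner}}\zeta_i\zeta_i^{\mathsf T}$. The same sum over all of $t$ is $\mathrm{diag}\,\mathbf p(t)-\mathbf p(t)\mathbf p(t)^{\mathsf T}$, which differs from $\Sigma$ by $o(\sigma)$ in trace and in Frobenius norm. Removing the outer cases changes each by at most $\kappa\sigma/4$. By (A.3),

$$\operatorname{tr}\Gamma\ge G-\sigma,\qquad\operatorname{tr}\Gamma^2\ge\kappa^2\sigma^2/4.$$

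Lemma A, at level $u+1$ and with zero summands for the outer cases, gives $P(\|W\|^2\ge G+u\sigma)\ge c_0$. The vector $W$ is symmetric, and at least one of $\|W_0\pm W\|$ is as large as $\|W\|$. So the split scores at least $G+u\sigma$ with probability at least $c_0/2$.

These events are conditionally independent for different $k\notin A$. They all fail with probability at most $(1-c_0/2)^{d-|A|}$. There are $e^{o(d)}$ sets satisfying (A.6), and each tree has fewer than $2n$ nodes. Since $d/\log n\to\infty$, the total failure probability is $O(1/n)$. ■
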